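# A Class-Wise Proof that IBP Training Increases Tightness

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained with interval bound propagation (IBP) tend to have precise interval bounds. Mao et al. (2024) give a theoretical account of this effect for deep linear networks: under explicit conditions, the gap between the IBP risk and the standard risk does not grow along the gradient of propagation tightness. Their proof interpolates between the two losses, integrates a covariance along the resulting path, and concludes by convexity. In this work, we give a simpler proof of the full theorem, with the same assumptions and constants. We write the loss gap as an increasing function of a sum with one term per class, and show that no term increases. The only estimates needed come from Pythagoras' theorem, the triangle inequality, and $1-r\le e^{-r}$. We also show that the theorem's condition on the weight scale is optimal for general parametrizations, and that it cannot be dropped even when every weight is a free parameter.

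## 1 Introduction

Interval bounds are among the cheapest certificates of adversarial robustness (Mirman et al., 2018; Gowal et al., 2018). They are very loose on most networks, so their usefulness depends on training making them precise.

**Certified Training.** Gowal et al. (2018) observed that interval bounds tighten as the IBP loss is minimized. Mao et al. (2024) quantify this by *propagation tightness*, which compares the smallest box containing a network's outputs with the box computed by IBP. Their central result on training, Theorem 3.9, relates the gradient of tightness to that of the IBP risk. Throughout, we refer to the revised arXiv version of their paper.

The theorem has to resolve a competition. Moving toward higher tightness shrinks the output box, which narrows the gap between the IBP loss and the standard loss. The same move shifts the centre of the box, which may widen the gap. Mao et al. bound the two effects separately, each summed over all classes, and compare them through an interpolation between the two losses.

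**This Work.** We observe that the competition can be decided one class at a time. This gives (i) a short, self-contained proof of the theorem, (ii) strict inequality outside the trivial cases, and (iii) examples showing that its condition on the weight scale is needed. The complete proof is in App. B and does not depend on the examples in App. A.

## 2 Background

We first fix notation for the networks and losses in the theorem. Absolute values and inequalities between matrices are entrywise, $\|\cdot\|$ is the Euclidean norm, and $\nabla=\nabla_\theta$.

**Deep Linear Networks.** A deep linear network (DLN) with $K$ classes maps an input $x$ to the logits $f=Fx$, where $F=W^{(L)}\cdots W^{(1)}$. The parameter $\theta$ may be the vector of all weights or, more generally, any vector on which the weights depend continuously.

**Interval Bound Propagation.** At a layer with weight matrix $W$, IBP multiplies the centre of a box by $W$ and its radius by $|W|$. An input box with centre $x$ and radius $\epsilon\ge0$ therefore yields the output box with centre $f$ and radius
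$$\rho=W^\dagger\epsilon,\qquad W^\dagger=|W^{(L)}|\cdots|W^{(1)}|.$$

**Propagation Tightness.** The smallest box containing all outputs has radius $W^*\epsilon$, where $W^*=|F|$. Tightness is called *homogeneous* if $W^*=\tau W^\dagger$ for a scalar $\tau$.

**IBP Risk.** Let $y$ be the label of $x$. The largest difference between logit $i$ and logit $y$ on the output box is $f_i-f_y+r_i$, where
$$r_y=0,\qquad r_i=\rho_i+\rho_y=\sum_j\big(W^\dagger_{ij}+W^\dagger_{yj}\big)\epsilon_j\ \ge0\quad(i\ne y).\tag{1}$$
The cross-entropy loss on this box and the associated risk are
$$\ell(\epsilon)=\log\sum_i e^{f_i-f_y+r_i},\qquad R(\epsilon)=\mathbb E_{x,y}\,\ell(\epsilon).\tag{2}$$
In particular, $R(0)$ is the standard risk.

## 3 Understanding IBP Training Class by Class

We state the theorem, describe the decomposition behind our proof, and compare the argument with the original one. The proof itself appears in App. B.

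### 3.1 IBP Training Increases Tightness

**Theorem 3.1 (IBP Training Increases Tightness; Mao et al., 2024).** *Let a DLN receive inputs with $\|x\|_\infty\le1$ almost surely. At a given parameter $\theta$, put $M=\max_i\sum_jW^*_{ij}$, and suppose that the following hold for some $c\in[0,1)$.*

- **(H1)** *$W^*=\tau W^\dagger$ near $\theta$, where $W^*$, $W^\dagger$ and $\tau$ are positive and differentiable at $\theta$.*
- **(H2)** *$\|\nabla\log W^*_{ij}\|\le c\,\|\nabla\log W^\dagger_{ij}\|$ for all $i,j$.*
- **(H3)** *$2Mc(1+c)\le1-c$.*

*Then every $\epsilon\ge0$ satisfies*
$$\big\langle\nabla\big(R(\epsilon)-R(0)\big),\nabla\tau\big\rangle\le0 .$$
*Moreover, (H3) holds whenever $c\le(1+4M)^{-1}$.*

Thus, to first order, the part of a gradient step that IBP training adds to standard training cannot reduce tightness. Our proof also shows that the inequality is strict if $K\ge2$, $\epsilon\ne0$ and $\nabla\tau\ne0$.

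### 3.2 The Loss Gap Decomposes over Classes

Let $p_i=e^{f_i}/\sum_ke^{f_k}$ be the softmax probabilities at the unperturbed input. By (2) and $\sum_ip_i=1$,
$$\ell(\epsilon)-\ell(0)=\log\sum_ip_ie^{r_i}=\log(1+S),\qquad S=\sum_ip_i\,(e^{r_i}-1).\tag{3}$$

Each term of $S$ is the product of a factor that depends only on the centre of the box and a factor that depends only on its radius. Along $\nabla\tau$, and per unit of $\log\tau$, the first factor grows at a relative rate of at most $1/(1+c)$. The second shrinks at a relative rate of at least $1/(1+c)$. Their product therefore cannot grow.

Subtracting $1$ in (3) is what makes this work. The factor $e^{r_i}$ hardly shrinks when $r_i$ is small. In contrast, $e^{r_i}-1$ always shrinks at least as fast as $r_i$ in relative terms.

### 3.3 Comparison with the Original Proof

We keep the plan of Mao et al. (2024), which is to differentiate along $\nabla\tau$ and to bound the rates of change of centre and radius. The rate bounds (5) and (6) in App. B are theirs, up to normalization. We replace both the derivation of these bounds and the argument that leads from them to the theorem.

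**From Gradients to Rates.** The original proof combines three norm inequalities with a polarization identity. We note that the two gradients in (H2) have the same component orthogonal to $\nabla\tau$. Discarding it leaves one scalar inequality, which gives both rates.

**From Rates to the Loss.** The original proof introduces a family of losses $\ell_t$ and softmax distributions $p_t$ for $t\in[0,1]$. It writes the effect of the centre as an integral of covariances under $p_t$, and bounds this by a second integral that represents the loss gap. It then identifies $\ell_t''$ as a variance, so that convexity can compare the loss gap with the effect of the radius. We replace all of these steps by the product rule applied to one term of (3). No interpolation, integral in $t$, or second derivative remains.

## 4 Related Work

Mao et al. (2024) introduce propagation tightness, prove Theorem 3.1, and report a Lean formalization of their proofs. Theirs is the closest work to ours and the only earlier proof of the theorem that we know of. Müller et al. (2023) separate the robust cross-entropy into an accuracy term and a robustness term, which is the centre and radius form used in (2). Wang et al. (2022) study a complementary question, the convergence of IBP training for wide two-layer ReLU networks.

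Two of our ingredients are classical. The first equality in (3) writes a ratio of partition functions as an expectation, as in free-energy perturbation (Zwanzig, 1954). The scalar inequality (4) in App. B describes the projection of a ball of Apollonius onto its axis. Our contribution is to notice that these reduce the theorem to a sign check for each term of $S$.

## 5 Conclusion

We proved that IBP training increases tightness, under exactly the assumptions of Mao et al. (2024), using one orthogonal decomposition and one class-wise identity. The proof also explains condition (H3): it ensures that no class gains probability at a faster relative rate than its radius shrinks.

## References

Sven Gowal, Krishnamurthy Dvijotham, Robert Stanforth, Rudy Bunel, Chongli Qin, Jonathan Uesato, Relja Arandjelovic, Timothy Mann, and Pushmeet Kohli. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715, 2018.

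Yuhao Mao, Mark Niklas Müller, Marc Fischer, and Martin Vechev. Understanding certified training with interval bound propagation. In *Proc. of ICLR*, 2024. Revised version: arXiv:2306.10426.

Matthew Mirman, Timon Gehr, and Martin Vechev. Differentiable abstract interpretation for provably robust neural networks. In *Proc. of ICML*, 2018.

Mark Niklas Müller, Franziska Eckert, Marc Fischer, and Martin Vechev. Certified training: Small boxes are all you need. In *Proc. of ICLR*, 2023. arXiv:2210.04871.

Yihan Wang, Zhouxing Shi, Quanquan Gu, and Cho-Jui Hsieh. On the convergence of certified robust training with interval bound propagation. In *Proc. of ICLR*, 2022. arXiv:2203.08961.

Robert W. Zwanzig. High-temperature equation of state by a perturbation method. I. Nonpolar gases. *Journal of Chemical Physics*, 22(8), 1954.

## A Additional Theoretical Results

This appendix examines (H3) and is not needed for the proof of Theorem 3.1. We write $u=\nabla\log\tau$ and $Dg=\langle\nabla g,u\rangle/\|u\|^2$. Both constructions use a single data point, so by (3) the conclusion of the theorem fails whenever $DS>0$.

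**Proposition A.1 (Optimality of the Scale Condition).** *Let $c\in(0,1)$ and $M>0$ violate (H3). Then there are a smoothly parametrized DLN with these values of $c$ and $M$, a data point, and a radius $\epsilon$ for which all other assumptions of Theorem 3.1 hold and its conclusion fails.*

*Proof.* Put $\kappa=c/(1-c)$ and $\lambda=1/(1+c)$, so that $2\kappa M>\lambda$. Since $re^r/(e^r-1)\to1$ as $r\to0$, we can fix $K\ge2$ and $r>0$ with
$$2\kappa M(1-1/K)(e^r-1)>\lambda re^r.$$
Let $0<\eta<\min(1,M)$ and $m=M-\eta$. For a scalar $\theta$ near $0$, let $F$ be the $K\times2$ matrix whose first row is $(-me^{-\kappa\theta},\ \eta e^{c\lambda\theta})$ and whose other rows are $(me^{-\kappa\theta},\ \eta^2e^{c\lambda\theta})$. Put $G=2e^{-\theta}|F|>|F|$. The layers
$$W^{(1)}=\frac12\begin{pmatrix}G+F\\G-F\end{pmatrix},\qquad W^{(2)}=\begin{pmatrix}I&-I\end{pmatrix}$$
have product $F$ and give $W^\dagger=G$. Hence (H1) holds with $\tau=e^\theta/2$, and $D=d/d\theta$.

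The logarithmic derivatives of $(W^*_{ij},W^\dagger_{ij})$ are $(-\kappa,-1/(1-c))$ in the first column and $(c\lambda,-\lambda)$ in the second. This gives (H2). At $\theta=0$, the largest row sum of $W^*$ is $M$.

At $\theta=0$, take $x=(1,0)$, $y=2$ and $\epsilon=(0,r/(2\eta))$. Then
$$Dr_i=-\lambda r_i,\qquad Dp_1=2\kappa m\,p_1(1-p_1).$$
As $\eta\to0$, we have $r_1\to r$ and $r_i\to0$ for $i\ne1$, while all $Dp_i$ stay bounded. Also $p_1\to\bar p=(1+(K-1)e^{2M})^{-1}<1/K$. Therefore
$$DS\to\bar p\,\big(2\kappa M(1-\bar p)(e^r-1)-\lambda re^r\big)>0,$$
and any sufficiently small $\eta$ gives the claim. ∎

This construction ties the weights to a single parameter. When all weights are free, we do not claim that the constant in (H3) is optimal, but some bound on $M$ is still required.

**Proposition A.2 (Necessity of a Scale Condition).** *There is a DLN, with $\theta$ the vector of all its weights, for which all assumptions of Theorem 3.1 except (H3) hold with $c=1/2$ and the conclusion fails.*

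*Proof.* For small $s>0$, consider the point
$$W^{(1)}=\begin{pmatrix}1\\s\end{pmatrix},\quad W^{(2)}=\begin{pmatrix}1&3/s\\1&-2/s\end{pmatrix},\quad W^{(3)}=\begin{pmatrix}1&1\end{pmatrix},\quad W^{(4)}=\begin{pmatrix}1\\-1\end{pmatrix}.$$
Here the scalars $g=W^{(3)}W^{(2)}W^{(1)}$ and $g^\dagger=|W^{(3)}||W^{(2)}||W^{(1)}|$ equal $3$ and $7$. No weight vanishes, so (H1) holds with $\tau=g/g^\dagger$.

The partial derivatives of $g$ and $g^\dagger$ with respect to the second entry of $W^{(1)}$ are $1/s$ and $5/s$. All their other partial derivatives stay bounded as $s\to0$. If $v$ is the unit coordinate vector of that entry, then
$$s\nabla\log W^*_{i1}\to\tfrac13v,\qquad s\nabla\log W^\dagger_{i1}\to\tfrac57v,\qquad su\to-\tfrac8{21}v.$$
The ratio of the two norms in (H2) tends to $7/15<1/2$, so (H2) holds for small $s$. Moreover, $D\log W^*_{i1}\to-7/8$ and $D\log W^\dagger_{i1}\to-15/8$.

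Take $x=1$, $y=1$ and $\epsilon=1/14$. Then $f=(3,-3)$, $r_2=1$ and $p_1>0.99$. Since $Dp_2=p_1p_2(Df_2-Df_1)$,
$$DS\to p_2\Big(\tfrac{21}4\,p_1(e-1)-\tfrac{15}8\,e\Big)>p_2(8-6)>0.\qquad∎$$

## B Deferred Proofs

**Proof of Theorem 3.1.** We recall the claim and prove it directly from definitions (1) and (2).

**Theorem 3.1 (restated).** *If $\|x\|_\infty\le1$ almost surely and (H1)–(H3) hold, then $\langle\nabla(R(\epsilon)-R(0)),\nabla\tau\rangle\le0$ for every $\epsilon\ge0$. Moreover, $c\le(1+4M)^{-1}$ implies (H3).*

*Proof.* We may assume that $u=\nabla\log\tau$ is nonzero. Write $Dg=\langle\nabla g,u\rangle/\|u\|^2$, which is a positive multiple of $\langle\nabla g,\nabla\tau\rangle$, and put $\lambda=1/(1+c)$.

*Step 1: Rates.* Fix $i,j$ and write $\nabla\log W^\dagger_{ij}=-bu+w$ with $w\perp u$. By (H1), $\nabla\log W^*_{ij}=(1-b)u+w$. So (H2) reads
$$(1-b)^2\|u\|^2+\|w\|^2\le c^2b^2\|u\|^2+c^2\|w\|^2 .$$
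Since $c<1$, we may discard the terms in $w$ and obtain
$$|1-b|\le c|b|.\tag{4}$$
Thus $b\ne0$ and $|1/b-1|\le c$, that is, $\lambda\le b\le1/(1-c)$. As $F_{ij}=\pm W^*_{ij}$ with a locally constant sign,
$$DW^\dagger_{ij}=-bW^\dagger_{ij}\le-\lambda W^\dagger_{ij},\qquad|DF_{ij}|=|1-b|\,W^*_{ij}\le\frac c{1-c}W^*_{ij}.\tag{5}$$
Summing over $j$ and using (1), $\|x\|_\infty\le1$ and (H3) gives
$$Dr_i\le-\lambda r_i,\qquad|Df_i|\le\frac{cM}{1-c}\le\frac\lambda2 .\tag{6}$$

*Step 2: One class at a time.* With $p_i=e^{f_i}/\sum_ke^{f_k}$, definition (2) gives
$$\ell(\epsilon)-\ell(0)=\log\Big(1+\sum_ip_i(e^{r_i}-1)\Big).$$
By (6), $Dp_i=p_i\big(Df_i-\sum_kp_kDf_k\big)\le\lambda p_i$. Since $r_i\ge0$, the product rule yields
$$D\big[p_i(e^{r_i}-1)\big]\ \le\ \lambda p_i(e^{r_i}-1)-\lambda p_ir_ie^{r_i}\ =\ \lambda p_ie^{r_i}\big(1-r_i-e^{-r_i}\big)\ \le\ 0 .\tag{7}$$
Hence $D\big(\ell(\epsilon)-\ell(0)\big)\le0$ almost surely, and taking expectations proves the inequality. Here $D$ commutes with $\mathbb E$ because, for each label, the loss is a smooth function of $(F,W^\dagger,x)$ and $x$ lies in a compact set.

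Finally, $c\le(1+4M)^{-1}$ means $4Mc\le1-c$, which implies (H3) because $1+c\le2$. ∎

The last inequality in (7) is strict when $r_i>0$, and this holds for every $i\ne y$ if $\epsilon\ne0$. This proves the strictness claimed after Theorem 3.1.
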